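# Exact Error Exponents for Sketching Asymmetric Similarity at Large Size Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymmetric similarity $|A\cap B|/|A|$ directs the edges of a topic hierarchy. It is hard to estimate from sketches when $B$ is much larger than $A$. We determine the optimal sketch length in this regime, including its leading constant. We assume shared randomness and that the decoder knows $|A|$ and $|B|$. For every fixed $\epsilon<1/3$, we show that
$$(1+o(1))\,\frac{r\log_2(1/\delta)}{\epsilon^2}$$
bits are necessary and sufficient for additive error $\epsilon$ with failure probability $\delta$. Here $r$ bounds the size ratio, and $r\to\infty$ and $\delta\to0$ at arbitrary relative speeds. More generally, we find the exact constant for a single sketch that must answer any fixed finite family of threshold queries. The thresholds lie strictly between 0 and 1, and each query has its own false-positive and false-negative exponents. The upper bounds hold for bags with real weights. The lower bounds hold for every encoding of plain sets, even when the decoder sees all of $A$.

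## Categories and Subject Descriptors

H.3.3 [Information Search and Retrieval]: Clustering, Hashing

## General Terms

Algorithms, Theory

## Keywords

Asymmetric Similarity, Containment, Sketching, Error Exponents

## 1. INTRODUCTION

A specialized term tends to occur in documents that also contain a more general term, while the converse usually fails. Gollapudi and Panigrahy [9] turn this observation into a method for extracting topic hierarchies. They represent terms by bags of documents and compare two terms by
$$sim_A(A,B)=\frac{|A\cap B|}{|A|}.$$
An edge is kept when this value passes a threshold, and increasing the threshold refines a topic into subtopics. The similarities are estimated from sketches, so the probability of a wrong edge governs the reliability of the hierarchy.

Theorem 4 of [9] states that $k$ min-hashes give additive error $\epsilon$ except with probability $e^{-\Omega(\epsilon k)}$. This statement needs a correction, because min-hashes agree with probability equal to the Jaccard coefficient. After converting that coefficient to $sim_A$, the Chernoff argument gives $e^{-\Omega(\epsilon^2k/r)}$, where $r=|B|/|A|\ge1$. The ratio $r$ is large precisely when a rare term is compared with a general one.

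In this paper, we ask for the best exponent that any sketch of $k$ *bits* can have when $r$ is large. We also ask what it costs to serve all the thresholds of a hierarchy with one sketch.

### 1.1 Contributions of this Study

All results assume shared randomness and a decoder that knows the two sizes.

For every $\gamma>0$ we give a $k$-bit sketch of bags whose estimate has error greater than $\epsilon$ with probability at most
$$3\cdot2^{-(1-\gamma)\epsilon^2k/r}.$$
One sketch achieves this for all $\epsilon\in(0,1]$ and all ratios $r\ge r_0(\gamma)$ (Theorem 1). For each fixed $\epsilon<1/3$, no sketch has a better exponent as $r\to\infty$ and the failure probability tends to zero (Theorem 4).

The lower bound follows from our main result, Theorem 3. For any fixed finite family of threshold queries with thresholds in $(0,1)$, it expresses the optimal leading constant, in the same limit, as a minimization over measures on the half-line. The false-positive and false-negative exponents can be prescribed separately for every query. The proof extracts from an arbitrary sketch a single measure that accounts for its performance on all the queries at once.

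Two consequences show how queries interact. A geometric ladder of thresholds whose lowest pair is at most $1/3$ costs no more, to leading order, than that pair alone. In contrast, a query near 0 and a query near 1 can share almost nothing.

### 1.2 Related Work

Broder [4] introduced sampling sketches for containment. Later work shortened the hash values [16] and accelerated their computation for bags [6, 15]. We use the Poisson darts of Christiani [6] to sample from bags.

The order $r\epsilon^{-2}\log(1/\delta)$ is already attained by random hyperplanes [5]. The cosine of two sets is $sim_A/\sqrt r$, so Hoeffding's inequality gives length about $3.42\,r\epsilon^{-2}\log_2(1/\delta)$, the constant being $\pi^2\ln2/2$. Pagh, Stöckel and Woodruff [17] prove lower bounds for arbitrary summaries of set intersection, with unspecified constant factors. To our knowledge, the optimal error exponent had not been determined, even for one threshold query.

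Two sharp results are close to ours. Hadar, Liu, Polyanskiy and Shayevitz [11] show that the minimax mean squared error for estimating the correlation of Gaussian or binary sequences with $k$ bits is $(1+o(1))/(2k\ln2)$. After rescaling by $r$, our exponent $\epsilon^2$ is the Gaussian tail associated with this variance. Their theorem concerns mean squared error, and their decoder holds one entire input. Guo and Li [10] show that the optimal memory per key of a membership tester is a relative entropy between the score distributions of keys and non-keys. Their queries are single elements. We use the same kind of cost, but must control the joint behavior of many elements on exponentially rare events. For bounds on the two error exponents of distributed tests in general, see [13, 18].

Sending the index of a favorable random sample is an idea from [12, 14]. Our decomposition lemma is in the spirit of Austin [2] and Eldan [7], and the property it produces is a form of entropic independence [1]. Lemma 5 is a version of the classical testing bound in [3]. We prove these lemmas in the forms we need.

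## 2. MODELS AND PRELIMINARIES

A *bag* assigns nonnegative real weights to finitely many items, not all zero. Its size is its total weight, and intersection takes the minimum of the weights. We write $c=sim_A(A,B)$ when the pair is understood.

*Definition 1.* A *$k$-bit scheme* maps each bag to a $k$-bit sketch, using only that bag and shared randomness. A decoder receives the two sketches, the shared randomness, $|A|$ and $|B|$. A pair is *$r$-admissible* if $r/2\le|B|/|A|\le r$.

The estimator in [9] also uses the two sizes. Throughout, $K=k\ln2$ and $D$ denotes relative entropy in nats.

*Definition 2.* A *query* is a tuple $(\theta_0,\theta_1,e_0,e_1)$ with $0<\theta_0<\theta_1<1$ and $e_0,e_1>0$. A decoder *answers it at level $\delta$* if
$$\Pr[\text{yes}]\le\delta^{e_0}\ \text{ when }c\le\theta_0,\qquad \Pr[\text{no}]\le\delta^{e_1}\ \text{ when }c\ge\theta_1.$$
For a finite nonempty family $\mathcal Q$, let $k_{\mathcal Q}(r,\delta)$ be the least length of a scheme that answers every query of $\mathcal Q$ at level $\delta$ on every $r$-admissible pair.

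For $w\ge0$, $a,b>0$ and $0<s<1$, put
$$\varphi(w)=w\ln w-w+1,\qquad \lambda_c(w)=1-c+cw,$$
$$H_s(a,b)=(1-s)a+sb-a^{1-s}b^s.$$
We use the standard inequalities
$$\frac{(w-1)^2}{2\lambda_{1/3}(w)}\le\varphi(w)\le(w-1)^2. \tag{1}$$

*Definition 3.* A *design* is a finite measure $\mu$ with finite support in $[0,\infty)$. Its *cost* is $\int\varphi\,d\mu$. It *satisfies* a query if, for some $s\in(0,1)$,
$$\int H_s\big(\lambda_{\theta_0}(w),\lambda_{\theta_1}(w)\big)\,d\mu(w)\ \ge\ (1-s)e_0+se_1. \tag{2}$$
Let $V(\mathcal Q)$ be the infimum of the costs of designs that satisfy all queries in $\mathcal Q$. Different queries may use different values of $s$.

**LEMMA 1.**

*(a) $H_s(a,b)\le(b-a)^2/(8\min(a,b))$.*

*(b) If $a'\le xa$, $b'\le xb$ and $|b'-a'|\ge y|b-a|$, then $H_s(a',b')\ge(y^2/x)H_s(a,b)$.*

*(c) Moving fixed thresholds $0<\theta_0<\theta_1<1$ by $O(\eta)$ changes the integrand of (2) by a factor $1\pm O(\eta)$, uniformly in $s$ and $w$.*

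**PROOF.** Taylor's formula in $b$ gives $H_s(a,b)=(b-a)^2G_s(a,b)$, where
$$G_s(a,b)=s(1-s)\int_0^1(1-t)\,a^{1-s}\big((1-t)a+tb\big)^{s-2}dt.$$
This function is homogeneous of degree $-1$ and nonincreasing in $b$. Since $G_s(a,b)=G_{1-s}(b,a)$, it is also nonincreasing in $a$. Together with $G_s(a,a)\le1/(8a)$, this proves (a) and (b). Part (c) follows from (b), because $\lambda_{c'}(w)/\lambda_c(w)$ lies between $c'/c$ and $(1-c')/(1-c)$. □

A large mass at $w=0$ satisfies any finite family, so $V(\mathcal Q)$ is finite. It is positive by (1) and Lemma 1(a).

### 2.1 Overview of our algorithmic approach

The sketch of $B$ describes a sparse random set of *marks*. Samples from $B$ are marked $w$ times as often as other samples.

1. Imposing this bias costs about $\varphi(w)$ nats per unit of background intensity.
2. The samples of $A$ then meet marks at relative rate $\lambda_c(w)$.
3. A design specifies how much intensity to spend on each bias $w$.

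For the lower bound, we split the posterior distribution of $B$ into parts whose coordinate marginals barely move under further observations. On each part, a sparse sample behaves like a sequence of independent draws, even on exponentially rare events. The marginals of one part supply the design.

## 3. SKETCHING BAGS WITH BIASED MARKS

Fix a small $\eta>0$ and a design of cost 1, with masses $\mu_i>0$ at points $w_i\ne1$. In this section, constants in asymptotic notation may depend on $\eta$ and the design. Set
$$f=\frac{\eta}{4(1+\max_iw_i)},\qquad L_i=g\left\lfloor\frac{(1-5\eta)\mu_iK}{f^2g}\right\rfloor,\qquad L=\sum_iL_i,$$
where $g$ is a large constant integer. There are $L$ *cells*, of which $L_i$ have class $i$. Each class is divided into *blocks* of $g$ cells.

The shared randomness contains a unit-intensity Poisson process of *darts* $(x,v,\tau)$, with item $x$, height $v>0$ and rank $\tau>0$. Each dart has an independent uniform cell. A dart *hits* a bag if $v$ is at most the weight of $x$.

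A bag *occupies* a cell at scale $\sigma$ if it is hit by a dart of that cell with $\tau\le fL/\sigma$. Let $\sigma(B)$ be the least integer power of $1+\eta$ that is at least $|B|$.

Each block also has a shared sequence of independent *candidates*. A candidate marks each cell of the block independently with probability $f$. Finally, let $r_1\ge1$ be a large constant.

---

**Algorithm 1** SKETCH$(B)$

1. Find the cells that $B$ occupies at scale $\sigma(B)$.
2. For each block, of class $i$ and with $j$ occupied cells, draw $h\sim\mathrm{Bin}(j,w_if)$. Record the index $I$ of the first candidate that marks exactly $h$ occupied cells.
3. For each dart that hits $B$ with $\tau\le fL/(r_1|B|)$, record its cell and its *level*. The level is the number of powers $\sigma$ of $1+\eta$ with $r_1|B|\le\sigma\le fL/\tau$.
4. If the encoded records exceed $k-1$ bits, output a failure flag.

---

Step 2 serves a bag when it is the larger of a pair, and step 3 when it is the smaller. Suppose $|B|\ge r_1|A|$. The levels of $A$ tell the decoder which cells $A$ occupies at scale $\sigma(B)$. The indices of $B$ tell it which cells are marked by the chosen candidates. Let $Y_i$ count the cells of class $i$ with both properties.

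**LEMMA 2.** *There are $g,r_1,k_0$ and $\alpha>0$ such that the following holds for $k\ge k_0$ and $r=|B|/|A|\ge r_1$. The decoder recovers all $Y_i$ except with probability $e^{-\alpha k}$. The $Y_i$ are independent binomial variables with*
$$\mathbb EY_i=m_i\,\lambda_{\psi(c)}(w_i),\qquad m_i\ge(1-7\eta)\,\mu_iK/r.$$
*The numbers $m_i$ and the function $\psi:[0,1]\to[0,1]$ are known to the decoder, and $|\psi(c)-c|\le\eta$ and $\psi'\ge1-\eta$.*

**PROOF.** *Distribution.* Condition on all darts and on $h$. In a block, the chosen candidate marks a uniformly random $h$-subset of the cells occupied by $B$. It marks the other cells independently with probability $f$. Averaging over $h$, all marks are independent given the darts. They have probability $w_if$ on cells occupied by $B$ and $f$ elsewhere.

Darts in different cells are independent, so the $Y_i$ are independent binomials. Put $a=f|A|/\sigma(B)$ and $b=f|B|/\sigma(B)$, so that $a\le b\le f$. The probability that $B$ occupies a cell, given that $A$ does, is
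$$\psi(c)=1-e^{-b}\,\frac{1-e^{-(1-c)a}}{1-e^{-a}}.$$
The stated mean follows with $m_i=L_if(1-e^{-a})$. The bound on $m_i$ follows from $a\ge f/((1+\eta)r)$ when $k$ is large. Moreover,
$$e^{-b}(1-c)\le1-\psi(c)\le e^{a-b}(1-c),\qquad \psi'\ge e^{-a-b},$$
which gives the claims about $\psi$.

*Length of the indices.* Let $d_i=D(\mathrm{Ber}(w_if)\,\|\,\mathrm{Ber}(f))$. By (1) and the choice of $f$,
$$d_i\le f\varphi(w_i)+\frac{f^2(w_i-1)^2}{1-f}\le(1+\eta)f\varphi(w_i).$$
Given $j$ and $h$, the index $I$ is geometric with success probability $p=\Pr[\mathrm{Bin}(j,f)=h]\ge f^g$. Given $j$, the mean of $\ln(1/p)$ is $jd_i$ plus the entropy of $h$. Since $\mathbb Ej\le fg$, Jensen's inequality gives
$$\mathbb E\ln I\le fgd_i+\ln(1+g).$$

The Elias code [8] uses at most $\log_2I+2\log_2(1+\log_2I)+1$ bits. For large $g$, its mean length is therefore at most $(1+2\eta)f^2g\varphi(w_i)/\ln2$. The total mean over all blocks is at most $(1-3\eta)k$.

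There are $\Theta(k)$ blocks. Their code lengths are independent and have uniformly exponential tails, because $p\ge f^g$. Bernstein's inequality bounds the total by $(1-2\eta)k$ except with probability $e^{-\Omega(k)}$.

*Length of the dart list.* The number of darts in step 3 is Poisson with mean $fL/r_1$. It is at most $n_0=\lceil2fL/r_1\rceil$ except with probability $e^{-\Omega(n_0)}$. Given this number, the ranks are independent and uniform. Hence each level is at most $1+\xi/\ln(1+\eta)$, for independent standard exponentials $\xi$.

Sort the darts by cell. Write their number and the gaps between cells in the Elias code, and the levels in unary. By concavity of the logarithm, this takes $O(n_0\ln(2+L/n_0))$ bits except with probability $e^{-\Omega(n_0)}$. The constant in the length bound does not depend on $r_1$. Choosing $r_1$ and then $k_0$ large makes the length at most $\eta k$.

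A union bound over the two sketches completes the proof. □

### 3.1 Time complexity analysis

We count operations on real numbers and evaluations of fully random hash functions at unit cost. Let $B$ have $z$ nonzero weights. Lemma 1 of [6] lists the darts hitting $B$ with rank at most $\lceil fL\rceil/|B|$ in expected time $O(fL+z\log(|B|+1/|B|))$. This list contains every dart that Algorithm 1 needs.

Each block inspects at most $f^{-g}$ candidates in expectation. The expected construction time is thus
$$O\big(k+z\log(|B|+1/|B|)\big),$$
and decoding takes $O(k)$ time. The constants grow rapidly as $\eta\to0$.

## 4. TERM SIMILARITIES VIA BIASED MARKS

A single weak bias is enough to estimate the similarity.

**THEOREM 1.** *For every $\gamma\in(0,1)$ there is $r_0$ such that, for every $k$, some $k$-bit scheme outputs an estimate $\hat c$ with*
$$\Pr\big[\,|\hat c-sim_A(A,B)|>\epsilon\,\big]\le3\cdot2^{-(1-\gamma)\epsilon^2k/r}$$
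*for all bags with $r=|B|/|A|\ge r_0$ and all $\epsilon\in(0,1]$.*

**PROOF.** Use mass $1/\varphi(1+\eta)\ge2/\eta^2$ at $w=1+\eta$. Lemma 2 gives one count $Y$, with mean $m(1+\eta\psi(c))$ and $m\ge2(1-7\eta)K/(\eta^2r)$. Output the point of $[0,1]$ whose mean is closest to $Y$.

An error above $\epsilon$ forces $|Y-\mathbb EY|\ge(1-\eta)\eta\epsilon m$. By Bernstein's inequality, this has probability at most
$$2\exp\left(-\frac{(1-\eta)^2\eta^2\epsilon^2m}{2(1+2\eta)}\right)\le2\exp\big(-(1-11\eta)\epsilon^2K/r\big).$$
Take $\eta\le\gamma/11$ and $r_0\ge\max(r_1,1/\alpha,k_0)$. Then the failure probability of Lemma 2 is at most $2^{-k/r}$. For $k<k_0$ the claimed bound exceeds 1. □

For threshold queries we use a general design and a likelihood ratio test.

**THEOREM 2.** *For every finite family $\mathcal Q$ and $\gamma>0$ there are $r_0,\delta_0>0$ such that*
$$k_{\mathcal Q}(r,\delta)\le(1+\gamma)\,V(\mathcal Q)\,r\log_2(1/\delta)$$
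*whenever $r\ge r_0$ and $\delta\le\delta_0$.*

**PROOF.** Constants in $O(\eta)$ depend only on $\mathcal Q$. Take a design of cost $v\le(1+\eta)V(\mathcal Q)$ that satisfies $\mathcal Q$. Remove any mass at 1, divide by $v$, and apply Lemma 2.

Fix a query and its value of $s$. Put $a_i=\lambda_{\psi(\theta_0)}(w_i)$ and $b_i=\lambda_{\psi(\theta_1)}(w_i)$, and let
$$S=\sum_i\Big(Y_i\ln\frac{b_i}{a_i}-m_i(b_i-a_i)\Big),\qquad \mathcal H=\sum_im_iH_s(a_i,b_i).$$
By Lemmas 1(c) and 2, on every $r$-admissible pair
$$\mathcal H\ge\kappa\big((1-s)e_0+se_1\big),\qquad\text{where }\kappa=(1-O(\eta))\frac{K}{rv}.$$

A binomial variable satisfies $\mathbb Ee^{tY}\le\exp((e^t-1)\mathbb EY)$ for all real $t$. The numbers $w_i-1$ and $b_i-a_i$ have the same sign. So the resulting bound on $\mathbb Ee^{sS}$ increases with $c$, and the bound on $\mathbb Ee^{-(1-s)S}$ decreases with $c$. Evaluating them at the thresholds gives
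$$\mathbb Ee^{sS}\le e^{-\mathcal H}\quad(c\le\theta_0),\qquad \mathbb Ee^{-(1-s)S}\le e^{-\mathcal H}\quad(c\ge\theta_1).$$

Answer yes when $S\ge\kappa(e_0-e_1)$. Markov's inequality bounds the two errors by $e^{-\kappa e_0}$ and $e^{-\kappa e_1}$. Choose $k=(1+O(\eta))vr\log_2(1/\delta)$ so that $\kappa\ge(1+\eta)\ln(1/\delta)$. For large $r$ and small $\delta$, both $e^{-\kappa e_j}$ and $e^{-\alpha k}$ are at most $\delta^{e_j}/2$. Finally, take $\eta$ small. □

## 5. LOWER BOUND FOR ARBITRARY SKETCHES

We use the following random sets. Let $Z$ have the uniform distribution $U$ on $[u]^N$, and put
$$B=\{(j,Z_j):j\in[N]\}.$$
Given $Z$ and a parameter $c$, draw $n$ independent samples. Each sample has a uniform first coordinate $j$. Its second coordinate is $Z_j$ with probability $c$, and is uniform in $[u]$ otherwise. Let $A$ be the set of samples. In this section, $c$ denotes this parameter.

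For a distribution $\nu$ on $[u]^N$, let $\nu_j$ be its marginals and define
$$\Phi(\nu)=\sum_jD(\nu_j\|U_j).$$
Subadditivity of entropy gives $\Phi(\nu)\le D(\nu\|U)$.

### 5.1 Splitting the posterior

Call $\nu$ *$\eta$-stable* if every distribution $\nu'$ satisfies
$$\sum_jD(\nu'_j\|\nu_j)\le\eta^{-1}D(\nu'\|\nu). \tag{3}$$
Any message can be refined so that all its posteriors are stable, at a small cost in information.

**LEMMA 3.** *Let $M$ be a function of $Z$ with at most $e^K$ values, and let $0<\eta<1$. There is a finite random variable $T$, jointly distributed with $Z$, that determines $M$ and has the following properties. Every posterior $\nu^t$ of $Z$ given $T=t$ is $\eta$-stable, and*
$$\mathbb E\,\Phi(\nu^T)\le K/(1-\eta).$$

**PROOF.** Put $\Gamma(\nu)=\eta\Phi(\nu)-D(\nu\|U)$. For each value of $M$, write its posterior $\bar\nu$ as a finite mixture $\sum_tp_t\nu^t$ that maximizes $\sum_tp_t\Gamma(\nu^t)$. A maximizer exists, since the convex hull of the graph of a continuous function on a simplex is compact. Let $T$ specify $M$ and the mixture component.

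Comparison with the trivial mixture gives
$$-(1-\eta)\sum_tp_t\Phi(\nu^t)\ \ge\ \sum_tp_t\Gamma(\nu^t)\ \ge\ -D(\bar\nu\|U).$$
The average of $D(\bar\nu\|U)$ is the entropy of $M$, which is at most $K$. This proves the bound on $\Phi$.

Suppose that a component $\nu$ violates (3) with some $\nu'$. Then $\nu'$ is supported inside the support of $\nu$. For small $x>0$ we can therefore split $\nu=x\nu'+(1-x)\nu''$, with $D(\nu''\|\nu)=O(x^2)$. This split increases the average of $D(\cdot\|U)$ by
$$xD(\nu'\|\nu)+(1-x)D(\nu''\|\nu),$$
and the same identity holds for each marginal. The average of $\Gamma$ over this component thus increases by
$$x\Big(\eta\sum_jD(\nu'_j\|\nu_j)-D(\nu'\|\nu)\Big)+O(x^2).$$
This is positive for small $x$, contradicting maximality. □

### 5.2 Comparison with independent samples

Let $P_c^\nu$ be the law of the $n$ samples when $Z\sim\nu$. A single sample has law
$$\pi_c(j,y)=\frac{\lambda_c(u\nu_j(y))}{Nu}.$$
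The samples are dependent through $Z$. When $n$ is much smaller than $N$, stability shows that this dependence cannot make a rare event much rarer.

**LEMMA 4.** *Let $\nu$ be $\eta$-stable with $\eta\le1/2$, and let $R\ge u/(1-c)$. Every event $F$ satisfies*
$$\pi_c^{\otimes n}(F)\le P_c^\nu(F)^{1-\eta}\exp\Big(\eta^{-2}R^{1/\eta}(\ln R)\,\frac{n^2}{N}\Big).$$

**PROOF.** Fix any sequence of fewer than $n$ samples. Let $\nu'$ be the resulting posterior of $Z$, and let $\pi'$ be the conditional law of the next sample.

Each sample has likelihood between $(1-c)/(Nu)$ and $u/(Nu)$, whatever $Z$ is. Hence $\nu'\le R^n\nu$ pointwise, and $\rho=\pi_c/\pi'\le R$. By data processing and (3),
$$D(\pi'\|\pi_c)\le\frac1N\sum_jD(\nu'_j\|\nu_j)\le\frac{n\ln R}{\eta N}.$$

Put $p=1/\eta$. For $0<x\le R$,
$$x^p-1-p(x-1)\le p^2R^p(x-1-\ln x).$$
Indeed, both sides and their first derivatives vanish at 1, and the second derivatives are in this order. Substituting $x=\rho$ and averaging under $\pi'$ gives
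$$\mathbb E_{\pi'}\rho^p\le1+p^2R^pD(\pi'\|\pi_c)\le\exp\big(p^3R^p(\ln R)\,n/N\big).$$
This holds after every sequence of samples. Multiplying over the $n$ steps yields
$$\mathbb E_{P_c^\nu}\big(\pi_c^{\otimes n}/P_c^\nu\big)^p\le\exp\big(p^3R^p(\ln R)\,n^2/N\big).$$
Hölder's inequality finishes the proof. □

For independent samples we use the following testing bound.

**LEMMA 5.** *Let $p_0,p_1$ be positive distributions on a finite set, with $1/R\le p_0/p_1\le R$. Put $\zeta=2\sqrt n\ln R+\ln4$. Suppose a test has $p_0^{\otimes n}(\mathrm{yes})\le e^{-x_0}$ and $p_1^{\otimes n}(\mathrm{no})\le e^{-x_1}$, where $x_0,x_1>\zeta$. Then, for some $s\in(0,1)$,*
$$-n\ln\sum p_0^{1-s}p_1^s\ \ge\ (1-s)x_0+sx_1-\zeta.$$

**PROOF.** For $s\in[0,1]$, let $p_s$ be the distribution proportional to $p_0^{1-s}p_1^s$. For $j=0,1$, the function $\ln(p_s/p_j)$ has variance at most $\ln^2R$ under $p_s$.

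By Chebyshev's inequality, an event of $p_s^{\otimes n}$-probability at least $1/2$ has $p_j^{\otimes n}$-probability at least $\exp(-nD(p_s\|p_j)-\zeta)$. One of the two answers is such an event. Therefore the closed sets
$$\Sigma_j=\{s:nD(p_s\|p_j)\ge x_j-\zeta\},\qquad j=0,1,$$
cover $[0,1]$. Since $0\notin\Sigma_0$ and $1\notin\Sigma_1$, they meet at an interior point. At that point, apply the identity
$$(1-s)D(p_s\|p_0)+sD(p_s\|p_1)=-\ln\sum p_0^{1-s}p_1^s.\qquad\square$$

### 5.3 The optimal sketch length

We can now extract one design from an arbitrary scheme.

**THEOREM 3.** *For every finite family $\mathcal Q$ and $\gamma>0$ there are $r_0,\delta_0>0$ such that*
$$(1-\gamma)V(\mathcal Q)\ \le\ \frac{k_{\mathcal Q}(r,\delta)}{r\log_2(1/\delta)}\ \le\ (1+\gamma)V(\mathcal Q)$$
*for all $r\ge r_0$ and $\delta\le\delta_0$. The lower bound holds even for plain sets and a decoder that sees all of $A$.*

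**PROOF.** The upper bound is Theorem 2. For the lower bound, fix a small $\eta$. Constants in $O(\eta)$ depend only on $\mathcal Q$. We take $r$ large and $\delta$ small, each in terms of $\eta$ and $\mathcal Q$ alone.

Let $e_*$ be the largest error exponent in $\mathcal Q$, and set
$$\ell=\ln(1/\delta),\qquad u=\lceil1/\eta\rceil,\qquad n=\lceil e_*\ell/\eta^2\rceil,\qquad N=\lfloor(1-\eta)rn\rfloor.$$
For each query use the parameters $c_0=\theta_0-4\eta$ and $c_1=\theta_1+4\eta$. Choose $R$, depending only on $\eta$ and $\mathcal Q$, with $R\ge u/(1-c_j)$ for all these parameters.

*The random pairs meet the promises.* Given $Z$, the samples lie in $B$ independently, with a probability in $[c,c+\eta]$. By Hoeffding's inequality, the fraction lying in $B$ belongs to $[c-\eta,c+2\eta]$ except with probability $2e^{-2\eta^2n}$. The probability that at least $\eta n$ samples repeat an earlier first coordinate is at most $2^n(2/r)^{\eta n}\le e^{-n}$.

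Outside these events, $(1-\eta)n\le|A|\le n$. The pair is then $r$-admissible, and its similarity is within $4\eta$ of $c$. The exceptional probability is at most $\delta^{e_*}$. Hence a scheme answering $\mathcal Q$ has error at most $2\delta^{e_j}$ under parameter $c_j$, for each query.

*One posterior serves all queries.* By Markov's inequality we can fix the shared randomness so that each of these $2|\mathcal Q|$ errors grows by a factor of at most $3|\mathcal Q|$. Apply Lemma 3 to the sketch of $B$, generating $T$ independently of the samples given $Z$. The law of $T$ does not depend on $c$.

With probability at least $\eta/2$, the posterior $\nu=\nu^T$ satisfies
$$\Phi(\nu)\le\frac{1+\eta}{1-\eta}\,K. \tag{4}$$
With probability at least $1-\eta/4$, every conditional error is at most $8|\mathcal Q|/\eta$ times its mean. Fix a value of $T$ with both properties. It determines the sketch of $B$, so each answer is now a function of the samples. Its error under $P^\nu_{c_j}$ is at most $48|\mathcal Q|^2\eta^{-1}\delta^{e_j}$.

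*Passing to independent samples.* We have $n^2/N\le2n/r$, and $n/\ell$ is bounded in terms of $\eta$ and $\mathcal Q$. For large $r$ and small $\delta$, Lemma 4 bounds the error under $\pi_{c_j}^{\otimes n}$ by $\exp(-(1-2\eta)e_j\ell)$.

In Lemma 5 we have $\zeta=o(\ell)$. So for each query there is $s\in(0,1)$ with
$$-n\ln(1-h)\ \ge\ x:=(1-3\eta)\,\ell\,\big((1-s)e_0+se_1\big),$$
where
$$h=1-\sum\pi_{c_0}^{1-s}\pi_{c_1}^s=\frac1{Nu}\sum_{j,y}H_s\big(\lambda_{c_0}(u\nu_j(y)),\lambda_{c_1}(u\nu_j(y))\big).$$
Since $x/n\le\eta^2$, it follows that $nh\ge n(1-e^{-x/n})\ge(1-\eta)x$.

*The design.* Let $\mu$ place mass $n/(\ell Nu)$ at the point $u\nu_j(y)$, for every pair $(j,y)$. This measure does not depend on the query. For each query,
$$\int H_s(\lambda_{c_0},\lambda_{c_1})\,d\mu=\frac{nh}{\ell}\ge(1-4\eta)\big((1-s)e_0+se_1\big).$$
By Lemma 1(c), a multiple $(1+O(\eta))\mu$ satisfies all of $\mathcal Q$. By (4), the cost of $\mu$ is
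$$\frac{n}{\ell N}\,\Phi(\nu)\le(1+O(\eta))\,\frac{K}{r\ell}.$$
Thus $V(\mathcal Q)\le(1+O(\eta))\,k/(r\log_2(1/\delta))$. Taking $\eta$ small completes the proof. □

## 6. EXACT CONSTANTS FOR ESTIMATION AND HIERARCHIES

For a single query with $e_0=e_1=1$, Definition 3 gives $V=1/\mathcal E(\theta_0,\theta_1)$, where
$$\mathcal E(\theta_0,\theta_1)=\sup_{w\ne1,\ 0<s<1}\frac{H_s(\lambda_{\theta_0}(w),\lambda_{\theta_1}(w))}{\varphi(w)}.$$
For $s=1/2$ and $w\to1$, the quotient tends to $(\theta_1-\theta_0)^2/4$. We next show that this weak bias is optimal for thresholds centered at $1/3$.

### 6.1 Additive estimation

**LEMMA 6.** *For $0<\epsilon<1/3$, we have $\mathcal E(\tfrac13-\epsilon,\tfrac13+\epsilon)=\epsilon^2$.*

**PROOF.** The limit $w\to1$ gives the lower bound. For the upper bound, continuity lets us assume $w>0$. Put $y=(w-1)/(w+2)\in(-\tfrac12,1)$. Then
$$\lambda_{1/3\pm\epsilon}(w)=\frac{1\pm3\epsilon y}{1-y},\qquad \varphi(w)=\frac{F(y)}{1-y},$$
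where
$$F(y)=(1+2y)\ln\frac{1+2y}{1-y}-3y.$$
Write $h(t)=H_s(1-t,1+t)$. We must show that $h(3\epsilon y)\le\epsilon^2F(y)$. Both sides and their first derivatives vanish at $y=0$, so it suffices to compare second derivatives.

Direct differentiation gives $F''(y)=9/P(y)$, with
$$P(y)=(1+2y)(1-y)^2=1-3y^2+2y^3,$$
and
$$h''(t)=4s(1-s)(1-t)^{-1-s}(1+t)^{s-2}.$$
For $0\le t<1$, put $v=1-s$ and $z=2t/(1+t)$. Bernoulli's inequality and the inequality of arithmetic and geometric means give
$$\begin{aligned}
h''(t)P(t)&=4v(1-v)(1-z)^v(1+z/2)\\
&\le2(1-v)(1-vz)(2v+vz)\\
&\le\tfrac12(1-v)(1+2v)^2\\
&=1-\tfrac12(1+v)(2v-1)^2\ \le\ 1.
\end{aligned}$$
Replacing $(s,t)$ by $(1-s,-t)$ shows that $h''(t)\le1/P(|t|)$ for all $|t|<1$.

The function $P$ decreases on $[0,1]$, so $P(3\epsilon|y|)\ge P(|y|)\ge P(y)>0$. Hence $9\epsilon^2h''(3\epsilon y)\le\epsilon^2F''(y)$, as required. □

This gives the sharp form of the estimation theorem of [9] for large ratios.

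**THEOREM 4.** *Fix $0<\epsilon<1/3$. The least length of a scheme that estimates $sim_A$ within $\epsilon$, with failure probability at most $\delta$ on every $r$-admissible pair, is*
$$(1+o(1))\,\frac{r\log_2(1/\delta)}{\epsilon^2}$$
*as $r\to\infty$ and $\delta\to0$, at arbitrary relative speeds. The lower bound holds even for plain sets and a decoder that sees all of $A$.*

**PROOF.** Theorem 1 gives the upper bound. For any $\epsilon'\in(\epsilon,1/3)$, comparing the estimate with $1/3$ answers the query $(\tfrac13-\epsilon',\tfrac13+\epsilon',1,1)$ at level $\delta$. Apply Theorem 3 and Lemma 6, and let $\epsilon'$ decrease to $\epsilon$. □

### 6.2 Several thresholds

The higher levels of a geometric hierarchy add nothing to the leading constant, even if they are required to be more reliable.

**COROLLARY 1.** *Let $t>1$ and $\theta>0$ satisfy $t\theta\le1/3$, and let $d\ge1$ be an integer with $t^d\theta<1$. For*
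$$\mathcal Q=\{(t^i\theta,\ t^{i+1}\theta,\ t^i,\ t^i):0\le i<d\}$$
*we have $V(\mathcal Q)=1/\mathcal E(\theta,t\theta)$.*

**PROOF.** The first query gives the lower bound. For $w<1$, both $\lambda_\theta(w)$ and $\lambda_{t\theta}(w)$ are at least $\lambda_{1/3}(w)$. By Lemma 1(a) and (1), the quotient defining $\mathcal E(\theta,t\theta)$ is then at most its limiting value at $w=1$, $s=1/2$. So the supremum can be restricted to $w>1$.

For any $w>1$, multiplying both thresholds by $t^i$ multiplies the difference of the two $\lambda$ values by $t^i$. It multiplies each value by at most $t^i$. By Lemma 1(b), $H_s$ grows by a factor of at least $t^i$. A point mass at $w>1$ that satisfies the first query therefore satisfies them all. □

At opposite ends of the interval, the costs add instead.

**COROLLARY 2.** *Let $e=\mathcal E(\theta,2\theta)$ and $e'=\mathcal E(1-2\theta,1-\theta)$. Each of the queries $(\theta,2\theta,e,e)$ and $(1-2\theta,1-\theta,e',e')$ has $V=1$. For the two together, $V\to2$ as $\theta\to0$.*

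**PROOF.** The individual values follow from the definition of $\mathcal E$, and adding designs gives $V\le2$. Taking $w=1/\theta$ shows that $e=\Omega(\theta/\ln(1/\theta))$. Taking $w=0$ shows that $e'=\Omega(\theta)$.

By Lemma 1(a) and (1), the integrand of the first query is $O(\theta^2)\varphi(w)$ for $w\le2$. The integrand of the second is $O(\theta^2)\varphi(w)$ for $w>2$. Suppose a design satisfying both queries spends $x$ on $[0,2]$ and $y$ on $(2,\infty)$. Then
$$y+O(\theta\ln(1/\theta))\,x\ge1,\qquad x+O(\theta)\,y\ge1.$$
Adding these inequalities gives $x+y\ge2-o(1)$. □

## 7. CONCLUSIONS

We determined the leading constant of the sketch length for asymmetric similarity at large size ratios and small failure probabilities. For additive error $\epsilon<1/3$ the optimal failure probability is $2^{-(1+o(1))\epsilon^2k/r}$. For a fixed family of threshold queries the constant is $V(\mathcal Q)$, and sketches built from biased marks approach it.

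Several questions remain. We do not determine the constant for bounded size ratios, and our lower bounds are for fixed accuracy and for thresholds strictly inside $(0,1)$. Our results are theoretical, and the candidate search in Algorithm 1 becomes expensive as the length approaches the optimum. It would be useful to reach length $(1+\gamma)$ times the optimum with a running time polynomial in $1/\gamma$.
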